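\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\rea}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Damped truncation of port-Hamiltonian systems: twice the optimal error at a polylogarithmic cost in order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Extended balanced truncation keeps the port-Hamiltonian form when both Gramians can be diagonalized together with the Hamiltonian. Its error is then at most twice the sum of the discarded singular values. We prove that every asymptotically stable linear port-Hamiltonian system without feedthrough has a port-Hamiltonian reduced model with error at most $2e_k+\eta$. Here $\eta>0$ is a tolerance and $e_k$ is the optimal $\mathcal H_\infty$ error among unstructured models of order $k$. The number $2e_k$ never exceeds the bound of extended balancing. The model is an energy-orthogonal projection with added dissipation. Its order is $k$ times two logarithmic factors, in which the numbers of states and ports do not appear. RLC networks are reduced to RLC networks with ideal transformers. Examples show that neither the added dissipation nor some increase in order can be avoided.
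\end{abstract}

\noindent{\bf Keywords:} port-Hamiltonian systems, model reduction, RLC networks, dissipativity, error bound.

\section{Introduction}\label{sec:int}

Balanced truncation \cite{Moore} owes much of its success to an a priori estimate: the error is at most twice the sum of the neglected Hankel singular values \cite{Glover}. An estimate of the same form holds for generalized Gramians \cite{HP} and, in discrete time, for extended Gramians \cite{Sandberg}. Borja, Scherpen and Fujimoto \cite[Theorem 3]{BSF} proved it for extended Gramians in continuous time and applied it to port-Hamiltonian (PH) systems. Their reduced models inherit the Hamiltonian, the interconnection and the ports by projection. This requires a basis that diagonalizes both Gramians and the Hamiltonian \cite[Propositions 3--6]{BSF}, and their reduction of an RLC network also uses block diagonal Gramians. Gramians of the first kind may give a poor bound, and those of the second kind may not exist.

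Other methods meet part of these goals. Breiten, Morandin and Schulze \cite{BMS} balance one Gramian against the Hamiltonian. They bound the $\mathcal H_\infty$ error when the dissipation dominates the input matrix, and otherwise the error of a spectral factor. Positive real balancing \cite{GO}, its reciprocal version \cite{RW} and the reduction of spectral factors \cite{BU} preserve passivity, but they replace the physical energy by another storage function. The same is true of the familiar device of adding a feedthrough to an unstructured approximant until it is passive. The projections PRIMA \cite{PRIMA} and SPRIM \cite{SPRIM} keep the energy and match moments. To our knowledge, no energy-preserving reduction of general PH systems has been shown to compete with the optimal unstructured $\mathcal H_\infty$ error.

We obtain such a reduction by allowing the projected system to dissipate more than it inherits. Let $G$ be the transfer matrix of an asymptotically stable PH system without feedthrough, $A$ its state matrix in energy coordinates, and $e_k$ the infimum of the error over all stable models of order $k$. Our contributions are the following.
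\begin{itemize}
\item For $0<\eta\le\|G\|_\infty$, a projection with added dissipation has error at most $2e_k+\eta$ and order
\begin{equation}\label{order}
O\Big(k\,\log\frac{2\|G\|_\infty}{\eta}\,\log\frac{2\|G\|_\infty+\|A\|\,\|G'\|_\infty}{\eta}\Big),
\end{equation}
with an absolute implied constant (Theorem \ref{th:main}). No condition on Gramians or on the rank of the dissipation is needed. The number $2e_k$ is at most the bound of \cite{BSF} for every choice of extended Gramians, and it can be smaller by a factor equal to the number of discarded states.
\item If the system is an RLC network, the reduced model can be taken to be an RLC network with ideal transformers. The bound on the order grows by a factor four (Theorem \ref{th:rlc}).
\item At order exactly $k$ and without added dissipation, one strict controllability Gramian yields an explicit $\mathcal H_\infty$ bound of square-root type (Theorem \ref{th:plain}). It needs neither the second diagonal Gramian of \cite{BSF} nor the domination condition of \cite{BMS}.
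\end{itemize}

Several ingredients have earlier sources. Druskin and Zimmerling \cite{DZ,ZD} improve Lanczos approximations for symmetric matrices with absorbing terminations. The low-rank coupling between a system and a good approximant underlies the characterization of optimal $\mathcal H_\infty$ reduction in \cite{KB}. Our rational functions are those of the ADI analysis of Lyapunov equations \cite{DKS}, and storage functions compatible with reciprocity go back to Willems \cite{Willems}. The new step is to build the Krylov space from a \emph{storage matrix}, and to compensate its lack of invariance by a dissipation that almost vanishes on the starting vectors.

Section \ref{sec:pre} fixes the setting and compares extended Gramians with $e_k$. Section \ref{sec:dt} proves the main bound. Section \ref{sec:str} treats RLC networks and projections without added dissipation. Section \ref{sec:ex} contains two examples, and Section \ref{sec:cr} concludes.

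{\bf Notation:} System matrices are real. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_\infty$ for the $\mathcal H_\infty$ norm. Inequalities between symmetric matrices refer to the semidefinite order. The conjugate transpose of $M$ is $M^*$, a block marked $\bullet$ follows from symmetry, and $G'=dG/ds$.

\section{Preliminaries}\label{sec:pre}

\subsection{PH systems and their truncations}

A linear PH system has the form $\dot x=(J-R)Hx+Bu$, $y=B^\top Hx$, with $J=-J^\top$, $R\ge0$ and $H>0$. We use $H^{1/2}x$ as the state throughout. In these \emph{energy coordinates} the system reads
\begin{equation}\label{sys}
\dot x=Ax+Bu,\qquad y=B^\top x,\qquad A=J-R,
\end{equation}
with $x\in\rea^n$, $u,y\in\rea^m$ and Hamiltonian $\frac12|x|^2$. We always assume that $A$ is Hurwitz and $B\ne0$, and we put
\[
G(s):=B^\top(sI-A)^{-1}B,\qquad g:=\|G\|_\infty,\qquad a:=\|A\|.
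\]
For $x=(aI-A)^{-1}Bu$ we have $|Bu|\le2a|x|$ and $a|x|^2\le u^\top G(a)u\le g|u|^2$. Hence
\begin{equation}\label{Bnorm}
\|B\|^2\le4ag.
\end{equation}

Let $V\in\rea^{n\times r}$ satisfy $V^\top V=I$, and let $D=D^\top\ge0$. The \emph{damped truncation} $(V,D)$ is the PH system
\begin{equation}\label{red}
\dot{\hat x}=\big(V^\top JV-(V^\top RV+D)\big)\hat x+V^\top Bu,\qquad \hat y=B^\top V\hat x.
\end{equation}
Its Hamiltonian $\frac12|\hat x|^2$ is the original energy of the state $V\hat x$. We denote its transfer matrix by $\widehat G$, with $\widehat G=0$ if $r=0$. We call the truncation \emph{plain} if $D=0$. Up to a change of coordinates, the reduced PH models of \cite{BSF} are plain truncations, because their retained and discarded subspaces are orthogonal for the energy.

We say that \eqref{sys} has \emph{RLC structure} if there are a symmetric orthogonal matrix $E$ and a diagonal matrix $E_0$ with diagonal entries $\pm1$ such that
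\begin{equation}\label{rlc}
EJE=-J,\qquad ERE=R,\qquad EB=BE_0.
\end{equation}
An orthogonal change of basis then gives $E=\diag\{I,-I\}$, a diagonal $R$ and a block anti-diagonal $J$. This is the form sought in \cite[Section 5.2]{BSF}. It describes capacitors with parallel resistors and inductors with series resistors, coupled by ideal transformers.

\subsection{Extended Gramians and the optimal error}

Define
\[
e_k:=\inf\|G-G_\star\|_\infty ,
\]
where $G_\star$ ranges over the stable real rational matrices of McMillan degree at most $k$, with feedthrough allowed. If $h_1\ge\dots\ge h_n$ are the Hankel singular values of $G$, then \cite[Section 9]{Glover} gives
\begin{equation}\label{glover}
e_k\le\sum_{j>k}h_j .
\end{equation}

Extended balancing uses scalars $\alpha,\beta>0$ and symmetric positive definite matrices $Q,S,P,T$ with
\begin{gather}
\begin{bmatrix}-QA-A^\top Q-BB^\top&Q-(\alpha I+A)^\top S\\ \bullet&2S\end{bmatrix}\ge0,\label{eo}\\
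\begin{bmatrix}-PA-A^\top P&-P+(\beta I+A)^\top T&-2PB\\ \bullet&2T&2TB\\ \bullet&\bullet&4I\end{bmatrix}\ge0.\label{ec}
\end{gather}
Let $\sigma_1\ge\dots\ge\sigma_n$ be the square roots of the eigenvalues of $T^{-1}S$. For $\alpha=\beta$, \cite[Theorem 3]{BSF} bounds the error of the truncation of order $k$ by $2\sum_{j>k}\sigma_j$. The next proposition shows that this bound is never below $2e_k$.

\begin{proposition}\label{pr:ext}
If \eqref{eo} and \eqref{ec} hold, then $\breve Q=\alpha S$ and $\breve P=(\beta T)^{-1}$ are generalized Gramians, that is,
\begin{equation}\label{gen}
A^\top\breve Q+\breve QA+BB^\top\le0,\qquad A\breve P+\breve PA^\top+BB^\top\le0.
\end{equation}
Consequently $e_k\le\sqrt{\alpha/\beta}\,\sum_{j>k}\sigma_j$.
\end{proposition}
\begin{proof}
Evaluate \eqref{eo} at $(x,Ax)$. Evaluate \eqref{ec} at $(x,-Ax-2Bu,u)$ with $u=\frac\beta2B^\top Tx$. The terms containing $Q$ and $P$ cancel, leaving
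\[
-2\alpha x^\top SAx-|B^\top x|^2\ge0,\qquad -2\beta x^\top TAx-\beta^2|B^\top Tx|^2\ge0 .
\]
These inequalities are equivalent to \eqref{gen}. Since $A$ is Hurwitz, $\breve Q$ and $\breve P$ dominate the standard Gramians. Thus $h_j\le\sqrt{\alpha/\beta}\,\sigma_j$, and \eqref{glover} applies.
\end{proof}

\begin{remark}
The gap can be large. If $R=BB^\top$, both standard Gramians equal $\frac12I$ and $I-2G$ is all-pass. Then $2e_k\le1$, whereas $2\sum_{j>k}\sigma_j\ge n-k$ whenever $\alpha=\beta$.
\end{remark}

\begin{remark}\label{rm:block}
Suppose that \eqref{rlc} holds and that $\breve P$ in \eqref{gen} commutes with $E$. Averaging its inequality with the conjugate by $E$ gives $BB^\top\le R\breve P+\breve PR$, so $\ker R\subset\ker B^\top$. Block diagonal controllability Gramians, generalized or extended, therefore exist only if $\im B\subset\im R$.
\end{remark}

\section{Damped truncation}\label{sec:dt}

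The idea is to take a storage function that certifies that $G$ is close to an unstructured model $G_\star$, and to choose $(V,D)$ so that the reduced system inherits the certificate.

Fix $\eta\in(0,g]$ and a number $\mu$ such that
\begin{equation}\label{mu}
0<\mu\le a,\qquad \|G(\cdot+\mu)-G\|_\infty\le\eta/4 .
\end{equation}
By the maximum principle, $\mu=\min\{a,\eta/(4\|G'\|_\infty)\}$ is always admissible. Put
\begin{equation}\label{const}
\rho:=\frac{192g^2}{\eta^2},\quad M:=\lceil\log_4\rho\rceil,\quad N:=\Big\lceil\log_3\frac{12a\rho^3}{\mu}\Big\rceil,\quad \ell:=(2M+1)N,
\end{equation}
and
\[
d:=\frac{8a^2\rho}{\mu},\qquad \zeta:=\frac{\mu}{9\rho^2},\qquad A_\mu:=A-\mu I,\qquad L:=(R+\mu I)^{1/2}.
\]
Let $G_\star(s)=F_\star+C_\star(sI-A_\star)^{-1}B_\star$, with $A_\star$ Hurwitz, satisfy $\|G-G_\star\|_\infty\le\varepsilon\le g$. Set $\gamma:=\varepsilon+\eta/2$ and $\nu:=(2\gamma/\rho)^{1/2}$. We enlarge the error system by an auxiliary port:
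\[
\mathcal A=\begin{bmatrix}A_\mu&0\\0&A_\star\end{bmatrix},\quad
\mathcal B=\begin{bmatrix}B&\nu L\\B_\star&0\end{bmatrix},\quad
\mathcal C=\begin{bmatrix}B^\top&-C_\star\\ \nu L&0\end{bmatrix},\quad
\mathcal F=\begin{bmatrix}-F_\star&0\\0&0\end{bmatrix}.
\]
A \emph{certificate} is a solution of
\begin{equation}\label{brl}
\mathcal X=\begin{bmatrix}X&Y\\Y^\top&Z\end{bmatrix}>0,\qquad
\begin{bmatrix}\mathcal A^\top\mathcal X+\mathcal X\mathcal A&\mathcal X\mathcal B&\mathcal C^\top\\ \bullet&-\gamma I&\mathcal F^\top\\ \bullet&\bullet&-\gamma I\end{bmatrix}\le0,
\end{equation}
where $X\in\rea^{n\times n}$. For vectors $x,\xi,u$ we abbreviate
\begin{equation}\label{abbr}
\begin{gathered}
f:=A_\mu x+Bu,\qquad f_\star:=A_\star\xi+B_\star u,\qquad z:=B^\top x-C_\star\xi-F_\star u,\\
p:=Xx+Y\xi,\qquad q:=Y^\top x+Z\xi .
\end{gathered}
\end{equation}
The auxiliary port provides a margin in the dissipation inequality and controls the spectrum of $X$.

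\begin{lemma}\label{lm:cert}
A certificate exists. Every certificate satisfies $\rho^{-1}I\le X\le\rho I$ and, for all $x,\xi,u$,
\begin{equation}\label{diss}
2p^\top f+2q^\top f_\star+\frac2\rho\big(|Lx|^2+|Lp|^2\big)\le\gamma|u|^2-\gamma^{-1}|z|^2 .
\end{equation}
\end{lemma}
\begin{proof}
For real $\omega$, the matrix $\Phi=(i\omega I-A_\mu)^{-1}$ satisfies $\Phi+\Phi^*=2\Phi^*L^2\Phi=2\Phi L^2\Phi^*$. Since $B^\top\Phi B=G(\mu+i\omega)$, it follows that
\[
\|L\Phi B\|^2\le g,\qquad \|B^\top\Phi L\|^2\le g,\qquad \|L\Phi L\|\le1 .
\]
Also, $\gamma\le3g/2$ gives $\nu^2\le\eta^2/(64g)$. The $\mathcal H_\infty$ norm of $(\mathcal A,\mathcal B,\mathcal C,\mathcal F)$ is therefore at most
\[
\varepsilon+\tfrac\eta4+\nu\sqrt g+\nu^2\le\varepsilon+\tfrac\eta4+\tfrac\eta8+\tfrac\eta{64}<\gamma .
\]
By the bounded real lemma \cite{GA}, \eqref{brl} is solvable whenever $\mathcal A$ is Hurwitz and this norm is less than $\gamma$.

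Take the Schur complement of the last block in \eqref{brl}. Evaluating it at the state $(x,\xi)$ and the input $(u,\nu Lp/\gamma)$ gives \eqref{diss}, because $\nu^2/\gamma=2/\rho$.

Finally, let $Xx=\lambda x$ with $x\neq0$, and take $\xi=0$, $u=0$. Then $p^\top f=-\lambda|Lx|^2$, so \eqref{diss} gives $1+\lambda^2\le\rho\lambda$. Hence $\rho^{-1}\le\lambda\le\rho$.
\end{proof}

A plain truncation onto an $X$-invariant subspace containing $\im Y$ would preserve \eqref{diss}, but such a subspace may have dimension $n$. We use a rational Krylov space instead. Let $t_1,\dots,t_\ell$ list the numbers $4^i$, $-M\le i\le M$, each $N$ times. For $X>0$ and a subspace $\mathcal U\subset\rea^n$, define
\begin{equation}\label{kry}
\mathcal K_0:=\mathcal U,\qquad \mathcal K_j:=\mathcal K_{j-1}+(X+t_jI)^{-1}\mathcal K_{j-1},\qquad \mathcal K(X,\mathcal U):=\mathcal K_\ell .
\end{equation}
Let $\mathcal R$ be the space of functions $\pi(t)/\prod_j(t+t_j)$, where $\pi$ is a real polynomial of degree at most $\ell$. By induction, $\mathcal K(X,\mathcal U)$ is spanned by the vectors $\phi(X)v$ with $\phi\in\mathcal R$ and $v\in\mathcal U$. In particular,
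\begin{equation}\label{dim}
\dim\mathcal K(X,\mathcal U)\le(\ell+1)\dim\mathcal U .
\end{equation}

From now on, $X$ is the leading block of a certificate, and the columns of $V$ are an orthonormal basis of $\mathcal K(X,\mathcal U)$. We call a symmetric matrix $\widetilde X$ \emph{compatible} if $\rho^{-1}I\le\widetilde X\le\rho I$ and the defect
\[
K:=XV-V\widetilde X
\]
vanishes on every $w$ with $XVw\in\im V$. For instance, $V^\top XV$ is compatible. The next lemma constructs a dissipation that dominates the defect and is nevertheless small on $\mathcal U$.

\begin{lemma}\label{lm:damp}
Let $\widetilde X$ be compatible, and let $D_1$ solve
\begin{equation}\label{lyap}
\widetilde XD_1+D_1\widetilde X=d\,K^\top K .
\end{equation}
Then $D_1=D_1^\top\ge0$, and $|D_1V^\top v|\le\zeta|v|$ for all $v\in\mathcal U$.
\end{lemma}
\begin{proof}
We have $D_1=d\int_0^\infty e^{-\widetilde Xt}K^\top Ke^{-\widetilde Xt}dt\ge0$. Since $\|K\|\le2\rho$, this gives
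\begin{equation}\label{Dnorm}
\|D_1\|\le2d\rho^3=16a^2\rho^4/\mu .
\end{equation}
Put $c_j(t)=(t-t_j)/(t+t_j)$ and $c=c_1\cdots c_\ell$. Every $t\in[\rho^{-1},\rho]$ is within a factor two of one of the nodes $4^i$. At least $N$ factors of $c(t)$ then have modulus at most $\frac13$, and the others have modulus at most one. Hence
\begin{equation}\label{cbound}
|c(t)|\le3^{-N}\le\frac{\mu}{12a\rho^3},\qquad \rho^{-1}\le t\le\rho .
\end{equation}

Let $v_0=v\in\mathcal U$, $v_j=c_j(X)v_{j-1}$ and $w_j=V^\top v_j$. Each $v_j$ lies in $\im V$, and
\[
X(v_{j-1}-v_j)=t_j(v_{j-1}+v_j).
\]
By compatibility, $K(w_{j-1}-w_j)=0$ and $\widetilde X(w_{j-1}-w_j)=t_j(w_{j-1}+w_j)$. Applying \eqref{lyap} to $w_{j-1}-w_j$, we find
\[
\widetilde XD_1(w_{j-1}-w_j)+t_jD_1(w_{j-1}+w_j)=0 .
\]
This says that $D_1w_{j-1}=c_j(\widetilde X)D_1w_j$. After $\ell$ steps,
\[
D_1V^\top v=c(\widetilde X)\,D_1V^\top c(X)\,v .
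\]
Both $X$ and $\widetilde X$ have their spectrum in $[\rho^{-1},\rho]$. By \eqref{Dnorm} and \eqref{cbound}, the norm of the right-hand side is at most $\frac{16}{144}\mu\rho^{-2}|v|=\zeta|v|$.
\end{proof}

\subsection{Derivation of the error bound}

We now transfer \eqref{diss} to the reduced system. The hypotheses below leave some room, which is used in Section \ref{sec:rlc}.

\begin{proposition}\label{pr:sto}
Let $\im Y\subset\mathcal U$ and let $\widetilde X$ be compatible. Suppose that $D_0=D_0^\top\ge0$ satisfies
\begin{equation}\label{hyp}
\widetilde XD_0+D_0\widetilde X\ge d\,K^\top K-2\rho\zeta I,\qquad |D_0V^\top v|\le2\zeta|v|\quad(v\in\mathcal U).
\end{equation}
Then the damped truncation $(V,\mu I+D_0)$ is asymptotically stable, and
\[
\|G-\widehat G\|_\infty\le2\varepsilon+\tfrac34\eta .
\]
\end{proposition}
\begin{proof}
The reduced dissipation matrix is at least $\mu I$, which proves stability. Drive the reduced system and $G_\star$ from rest by the same input $u\in\mathcal L_2$, and call their states $\hat x$ and $\xi$. Use the notation \eqref{abbr} with $x=V\hat x$. Then $\dot{\hat x}=V^\top f-D_0\hat x$, $\dot\xi=f_\star$, and $z$ is the difference of the two outputs. Consider
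\[
\mathcal S:=\hat x^\top\widetilde X\hat x+2x^\top Y\xi+\xi^\top Z\xi .
\]
Since $VV^\top Y=Y$, we have $V(\widetilde X\hat x+V^\top Y\xi)=p-K\hat x$. Therefore
\[
\dot{\mathcal S}=2p^\top f+2q^\top f_\star+\Theta_1+\Theta_2,
\]
where
\[
\Theta_1=-2(K\hat x)^\top f-\hat x^\top(\widetilde XD_0+D_0\widetilde X)\hat x,\qquad \Theta_2=-2\hat x^\top D_0V^\top Y\xi .
\]
From $\|A_\mu\|\le2a$ and \eqref{Bnorm} we get $|f|^2\le8a^2|x|^2+8ag|u|^2$. Completing the square and using $g\mu/(a\rho)\le\eta/2$, we obtain
\[
\Theta_1\le\frac{|f|^2}{d}+2\rho\zeta|x|^2\le\Big(\frac\mu\rho+2\rho\zeta\Big)|x|^2+\frac\eta2|u|^2 .
\]
Next, $Y\xi=p-Xx$ lies in $\mathcal U$, and $\rho\ge1$. Thus
\[
\Theta_2\le4\zeta|x|\big(|p|+\rho|x|\big)\le6\rho\zeta\big(|x|^2+|p|^2\big).
\]
Since $8\rho\zeta\le\mu/\rho$ and $L^2\ge\mu I$, these estimates add up to
\[
\Theta_1+\Theta_2\le\frac2\rho\big(|Lx|^2+|Lp|^2\big)+\frac\eta2|u|^2 .
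\]
Now \eqref{diss} yields $\dot{\mathcal S}\le(\gamma+\frac\eta2)|u|^2-\gamma^{-1}|z|^2$. Both states start at zero and tend to zero, so integration over $[0,\infty)$ gives
\[
\|\widehat G-G_\star\|_\infty\le\sqrt{\gamma(\gamma+\eta/2)}\le\gamma+\tfrac\eta4=\varepsilon+\tfrac34\eta .
\]
The triangle inequality finishes the proof.
\end{proof}

These statements combine into our main result.

\begin{theorem}\label{th:main}
Let the PH system \eqref{sys} be asymptotically stable. Let $k\ge1$ and $0<\eta\le\|G\|_\infty$, let $\mu$ satisfy \eqref{mu}, and define $\ell$ by \eqref{const}. Then there is an asymptotically stable damped truncation \eqref{red} of order $r\le k(\ell+1)$ such that
\begin{equation}\label{bound}
\|G-\widehat G\|_\infty\le2e_k+\eta .
\end{equation}
In particular, $\|G-\widehat G\|_\infty\le2\sum_{j>k}\sigma_j+\eta$ for all extended Gramians \eqref{eo}, \eqref{ec} with $\alpha=\beta$, whether or not they can be diagonalized together with the Hamiltonian.
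\end{theorem}
\begin{proof}
Choose $G_\star$ with at most $k$ states such that
\begin{equation}\label{choice}
\varepsilon:=\|G-G_\star\|_\infty\le\min\{g,\;e_k+\eta/8\}.
\end{equation}
This is possible because the zero model has error $g$. Take a certificate from Lemma \ref{lm:cert}, and set $\mathcal U=\im Y$ and $\widetilde X=V^\top XV$. Since $Y$ has at most $k$ columns, \eqref{dim} bounds the order. By Lemma \ref{lm:damp}, $D_0=D_1$ satisfies \eqref{hyp}, so Proposition \ref{pr:sto} gives \eqref{bound}. The last assertion follows from Proposition \ref{pr:ext}.
\end{proof}

\begin{remark}
The choice of $\mu$ given after \eqref{mu} leads to the order \eqref{order}. The construction does not require an optimal approximant. It accepts any stable $G_\star$ of order $k$ with error $\varepsilon\le g$ and returns a model with error at most $2\varepsilon+\eta$. It consists of one linear matrix inequality, $\ell$ shifted block solves with $X$, and one Lyapunov equation of size $r$.
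\end{remark}

\section{Preserving further structure}\label{sec:str}

\subsection{RLC networks}\label{sec:rlc}

To retain \eqref{rlc}, the subspace must be invariant under $E$, and the added dissipation must not couple capacitors with inductors. Remark \ref{rm:block} shows that block diagonal Gramians cannot provide this in general. We use self-dual storage matrices instead, as in \cite{Willems,RW}. We need the following form of their existence.

\begin{lemma}\label{lm:fix}
Let $\mathcal E$ be symmetric and orthogonal, and write $\mathcal X^\sharp:=\mathcal E\mathcal X^{-1}\mathcal E$. Let $\Omega$ be a nonempty, convex, relatively closed subset of the positive definite matrices that is invariant under $\sharp$. Then $\Omega$ contains a matrix with $\mathcal X^\sharp=\mathcal X$.
\end{lemma}
\begin{proof}
Start from $\mathcal X_0\in\Omega$ and put $\mathcal X_{j+1}=\frac12(\mathcal X_j+\mathcal X_j^\sharp)\in\Omega$. The matrices $\Psi_j=\mathcal E\mathcal X_j$ obey Newton's sign iteration $\Psi_{j+1}=\frac12(\Psi_j+\Psi_j^{-1})$. The matrix $\Psi_0$ is similar to $\mathcal X_0^{1/2}\mathcal E\mathcal X_0^{1/2}$, so it is diagonalizable with real nonzero eigenvalues. Hence $\Psi_j\to\Psi$ with $\Psi^2=I$. The limit $\mathcal E\Psi$ of the $\mathcal X_j$ is semidefinite and invertible. It therefore lies in $\Omega$, and $\Psi^2=I$ says that it is fixed by $\sharp$.
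\end{proof}

\begin{theorem}\label{th:rlc}
Under the hypotheses of Theorem \ref{th:main}, suppose that \eqref{sys} has the RLC structure \eqref{rlc}. Then there is an asymptotically stable damped truncation of order $r\le4k(\ell+1)$ that satisfies \eqref{bound} and has RLC structure with the same $E_0$.
\end{theorem}
\begin{proof}
\emph{A self-dual certificate.} Choose $G_\star$ and $\varepsilon$ as in \eqref{choice}. By \eqref{rlc}, $G=E_0G^\top E_0$. Hence $\frac12(G_\star+E_0G_\star^\top E_0)$ also has error at most $\varepsilon$. We use it in place of $G_\star$, with the realization
\[
\left(\begin{bmatrix}A_\star&0\\0&A_\star^\top\end{bmatrix},\ \frac1{\sqrt2}\begin{bmatrix}B_\star\\C_\star^\top E_0\end{bmatrix},\ \frac1{\sqrt2}\begin{bmatrix}C_\star&E_0B_\star^\top\end{bmatrix},\ \frac{F_\star+E_0F_\star^\top E_0}{2}\right),
\]
which has at most $2k$ states. Put $E_\star=-\left[\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right]$, $\mathcal E=\diag\{E,E_\star\}$ and $\mathcal E_0=\diag\{E_0,E\}$. Since $L$ commutes with $E$, the enlarged error system satisfies
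\[
\mathcal E\mathcal A\mathcal E=\mathcal A^\top,\qquad \mathcal E\mathcal B=\mathcal C^\top\mathcal E_0,\qquad \mathcal E_0\mathcal F\mathcal E_0=\mathcal F^\top .
\]
Multiply the large matrix in \eqref{brl} by $\diag\{\mathcal X^{-1}\mathcal E,\mathcal E_0,\mathcal E_0\}$ on the right and by its transpose on the left. Then exchange the last two block rows and the last two block columns. The result is the same matrix with $\mathcal X^\sharp$ in place of $\mathcal X$. Lemma \ref{lm:fix} thus provides a certificate with $\mathcal X^{-1}=\mathcal E\mathcal X\mathcal E$. Comparing leading blocks gives
\begin{equation}\label{dual}
EX^{-1}E=X-YZ^{-1}Y^\top=:X_\circ .
\end{equation}

\emph{An invariant subspace.} Let $\mathcal U=\im Y+E\im Y$, so that $E\mathcal U=\mathcal U$ and $\dim\mathcal U\le4k$. For $t>0$,
\[
(X_\circ+tI)^{-1}v=(X+tI)^{-1}\big(v+(X-X_\circ)(X_\circ+tI)^{-1}v\big),
\]
and the same identity holds with $X$ and $X_\circ$ exchanged. As $\im(X-X_\circ)\subset\mathcal U$, induction in \eqref{kry} shows that $\mathcal K(X,\mathcal U)=\mathcal K(X_\circ,\mathcal U)$. Moreover, the list of nodes is invariant under $t\mapsto1/t$, and hence so is $\mathcal R$. With \eqref{dual} we conclude that
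\[
E\,\mathcal K(X,\mathcal U)=E\,\mathcal K(X_\circ,\mathcal U)=\mathcal K(X^{-1},\mathcal U)=\mathcal K(X,\mathcal U).
\]
So $EV=V\widehat E$, where $\widehat E=V^\top EV$ is symmetric and orthogonal.

\emph{A self-dual compatible matrix.} Put $\mathcal V=\diag\{V,I\}$ and
\[
\mathcal X_+=\mathcal V^\top\mathcal X\mathcal V,\qquad \mathcal X_-=(\mathcal V^\top\mathcal X^{-1}\mathcal V)^{-1}.
\]
The Schur complement formula gives $0<\mathcal X_-\le\mathcal X_+$. The map $\sharp$ associated with $\diag\{\widehat E,E_\star\}$ reverses order and exchanges $\mathcal X_+$ and $\mathcal X_-$. By Lemma \ref{lm:fix}, it has a fixed point $\widetilde{\mathcal X}$ with $\mathcal X_-\le\widetilde{\mathcal X}\le\mathcal X_+$.

Suppose that $\mathcal X\mathcal V\psi\in\im\mathcal V$. Then $\mathcal X\mathcal V\psi=\mathcal V\mathcal X_+\psi$, and multiplication by $\mathcal V^\top\mathcal X^{-1}$ gives $\mathcal X_-\psi=\mathcal X_+\psi$. Since $0\le\mathcal X_+-\widetilde{\mathcal X}\le\mathcal X_+-\mathcal X_-$, also $\widetilde{\mathcal X}\psi=\mathcal X_+\psi$. This applies to every $\psi=(0,\xi)$, so $\widetilde{\mathcal X}$ differs from $\mathcal X_+$ only in its leading block, which we call $\widetilde X$. It also applies to $\psi=(w,0)$ when $XVw\in\im V$, so $Kw=0$ for such $w$. As in \eqref{dual}, self-duality gives
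\begin{equation}\label{dual2}
\widehat E\widetilde X^{-1}\widehat E=\widetilde X-\Delta,\qquad \Delta:=V^\top YZ^{-1}Y^\top V\ge0 .
\end{equation}
From $\widetilde X\le V^\top XV\le\rho I$ and \eqref{dual2} we get $\widetilde X\ge\rho^{-1}I$ and $\|\Delta\|\le\rho$. In particular, $\widetilde X$ is compatible.

\emph{The dissipation.} Take $D_1$ from Lemma \ref{lm:damp} and put $D_2=\widehat ED_1\widehat E\ge0$. For $v\in\mathcal U$ we have $|D_2V^\top v|=|D_1V^\top Ev|\le\zeta|v|$. Since $\im\Delta\subset V^\top\mathcal U$ and $V^\top$ is isometric on $\mathcal U$, it follows that $\|D_2\Delta\|\le\rho\zeta$. Equation \eqref{lyap} implies $\widetilde X^{-1}D_1+D_1\widetilde X^{-1}\ge0$. Conjugating by $\widehat E$ and using \eqref{dual2}, we obtain
\[
\widetilde XD_2+D_2\widetilde X\ge\Delta D_2+D_2\Delta\ge-2\rho\zeta I .
\]
Thus $D_0=D_1+D_2$ satisfies \eqref{hyp}. Proposition \ref{pr:sto} gives stability and \eqref{bound}, and \eqref{dim} gives the order. Finally, $D_0$ commutes with $\widehat E$ and $EV=V\widehat E$. The reduced system therefore satisfies \eqref{rlc} with $\widehat E$ and $E_0$.
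\end{proof}

\subsection{Truncation without added dissipation}

If the dissipation must also be inherited by projection, a bound of the form \eqref{bound} is out of reach (Section \ref{sec:ladder}). One can still truncate in a basis that diagonalizes a controllability Gramian and the Hamiltonian, as in \cite{BSF,BMS}. The next theorem bounds the resulting error without a second Gramian. The estimate of the spectral factors $W_j$ in its proof is essentially that of \cite{BMS}. What we add is the passage to the transfer matrix.

\begin{theorem}\label{th:plain}
Let $\breve P>0$ satisfy $A\breve P+\breve PA^\top+BB^\top<0$ for the system \eqref{sys}. Let the columns of $V$ be $k$ vectors from an orthonormal eigenbasis of $\breve P$. Let $\lambda_{k+1},\dots,\lambda_n$ be the remaining eigenvalues, and put $\tau=\sum_{j>k}\sqrt{\lambda_j}$. Then the plain truncation $(V,0)$ is asymptotically stable, and
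\[
\|G-\widehat G\|_\infty\le2\tau\sqrt{2\|G\|_\infty}+2\tau^2 .
\]
\end{theorem}
\begin{proof}
Work in the eigenbasis. Let $A_j,R_j,\breve P_j$ be the leading $j\times j$ blocks, and let $B_j$ consist of the first $j$ rows of $B$. These matrices inherit the strict Lyapunov inequality, so each $A_j$ is Hurwitz. Fix $\omega\in\rea$ and put
\[
x_j=(i\omega I-A_j)^{-1}B_j,\qquad G_j=B^\top x_j,\qquad W_j=(2R)^{1/2}x_j,
\]
padding $x_j$ with zero rows when needed. Note that $\|W_n\|^2=\|G_n+G_n^*\|\le2g$.

Fix $j>k$. Let $\Gamma=i\omega I-A_j$, let $\iota$ be the last unit vector of $\rea^j$, and put $\varphi=\iota^\top\Gamma^{-1}\iota$. We have $\Gamma(x_j-x_{j-1})=\iota b$ for some row vector $b$, and hence $\iota^\top x_j=\varphi b$. Multiply $B_jB_j^\top\le\Gamma\breve P_j+\breve P_j\Gamma^*$ by $\iota^\top\Gamma^{-1}$ on the left and by its adjoint on the right. This gives $|\varphi|^2|b|^2\le2\lambda_j\re\varphi$, so $|\varphi|\,|b|^2\le2\lambda_j$. Since $\Gamma+\Gamma^*=2R_j$,
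\begin{align*}
(W_j-W_{j-1})^*(W_j-W_{j-1})&=2(\re\varphi)\,b^*b,\\
W_j^*(W_j-W_{j-1})&=\bar\varphi\,b^*b+G_j-G_{j-1}.
\end{align*}
The first identity gives $\|W_j-W_{j-1}\|\le2\sqrt{\lambda_j}$. The second then gives
\[
\|G_j-G_{j-1}\|\le2\sqrt{\lambda_j}\Big(\sqrt{2g}+2\sum_{l>j}\sqrt{\lambda_l}\Big)+2\lambda_j .
\]
The sum of the right-hand sides over $j>k$ is $2\tau\sqrt{2g}+2\tau^2$.
\end{proof}

\section{Examples}\label{sec:ex}

Theorems \ref{th:main} and \ref{th:rlc} add dissipation and allow more than $k$ states. Each of the following circuits shows that one of these concessions is necessary.

\subsection{A weakly damped ladder}\label{sec:ladder}

Take a ladder of the type in \cite[Section 5.2]{BSF}, with $n$ unit storage elements and $R=\delta I$, $0<\delta\le1$. With the states ordered along the ladder, $J$ is tridiagonal with off-diagonal entries $\pm1$, and $B$ is the first unit vector. Thus $1\le a\le3$. The spectral measure of $-iJ$ at $B$ is that of the end vertex of a path, and it tends to the semicircle law on $[-2,2]$ as $n\to\infty$. Hence $G(s)\to G_\infty(s+\delta)$ uniformly for $\re s\ge0$, where
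\[
G_\infty(s)=\tfrac12\big(\sqrt{s^2+4}-s\big),\qquad \|G_\infty\|_\infty=1 .
\]
The function $G_\infty$ is continuous on the closed right half-plane, including infinity. So $\|G-G_\infty\|_\infty\le10^{-3}$ for all small $\delta$ and all $n\ge n(\delta)$, which we assume.

By the same continuity, we can fix a stable rational function within $10^{-2}$ of $G_\infty$, say of degree $k$. We can also fix $\mu\in(0,1]$ with $\|G_\infty(\cdot+\mu)-G_\infty\|_\infty\le10^{-2}$. Theorem \ref{th:rlc} with $\eta=0.05$ then gives an RLC model with error below $0.1$ whose order is bounded \emph{independently of $\delta$ and $n$}.

In contrast, a plain truncation of order $r\ge1$ has the transfer function
\[
\widehat G(s)=\sum_{j=1}^r\frac{m_j}{s+\delta-i\omega_j},\qquad \omega_j\in\rea,\quad m_j\ge0,\quad \sum_jm_j\le1 .
\]
The points of $[-1,1]$ at distance at least $1/(2r)$ from every $\omega_j$ form a set of measure at least one. The integral of $\re\widehat G(i\omega)$ over this set is at most $4r\delta$. On $[-1,1]$, however, $\re G(i\omega)\ge\sqrt3/2-10^{-3}>0.86$. Therefore
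\[
\|G-\widehat G\|_\infty\ge0.86-4r\delta .
\]
An error below $0.1$ requires $r\ge0.19/\delta$. This applies to the reduced PH models of \cite{BSF} for every choice of Gramians.

\subsection{A circuit with two states}

For $0<\theta\le1$ let
\[
A=\begin{bmatrix}-1&1/\theta\\-1/\theta&-1/\theta^2\end{bmatrix},\qquad B=I,\qquad\text{so that}\qquad G(0)=\frac12\begin{bmatrix}1&\theta\\-\theta&\theta^2\end{bmatrix}.
\]
This system satisfies \eqref{rlc} with $E=E_0=\diag\{1,-1\}$. As $\theta\to0$, we have $\theta^2A\to\diag\{0,-1\}$. So $A$ has a simple real eigenvalue $-(1+o(1))\theta^{-2}$ whose spectral projector has norm $1+o(1)$. Removing this mode shows that $e_1\le(1+o(1))\theta^2$.

Every PH system with one state and no feedthrough has a symmetric transfer matrix. Its error is at least $\theta/2$, the norm of the skew-symmetric part of $G(0)$. Thus, at order exactly $k$, no absolute constant times $e_k$ bounds the error of PH models without feedthrough.

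The example also shows that the square root in Theorem \ref{th:plain} cannot be replaced by a higher power. Let $P_0$ be the standard controllability Gramian. Taking the trace of its Lyapunov equation gives $\operatorname{tr}(RP_0)=1$. The strict Gramian $\breve P=2P_0$ therefore has an eigenvalue $\lambda_2\le2\theta^2$. Moreover $g\le1$, since $R\ge I$, while the error is at least $\theta/2$.

\section{Concluding remarks}\label{sec:cr}

For asymptotically stable PH systems, projection with added dissipation comes within any tolerance of twice the optimal unstructured error of order $k$, at an order larger by two logarithmic factors. It keeps the physical energy, projects the interconnection and the ports, and respects RLC structure. It does not preserve the sparsity of a network. The constants in \eqref{const} are large and have not been optimized. Section \ref{sec:ex} shows that some increase in order is necessary, but we do not know whether $O(k)$ states always suffice.

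\end{document}
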